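\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tabularx,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\Ig}{\mathfrak{I}}
\newcommand{\Ac}{\mathfrak{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Game-Theoretic Security of Lightning Channels with Unboundedly Many Updates and Closing Attempts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channels let two parties trade off-chain, and they rely on economic incentives to make the parties settle on the right balance. Rain, Avarikioti, Kov\'acs and Maffei proved that closing a Lightning channel collaboratively is game-theoretically secure under five conditions. Their game allows one closing offer and one update, fixes all amounts in advance, and treats the cost of waiting as infinitesimal.

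We remove these restrictions. Our game covers the whole life of a two-party channel. The players may make any number of offers and updates of any size, post any profitable revoked state, and stall forever. As before, revocation always succeeds and costs a fixed fee. Assuming that the profit from an update is at most the amount paid and at most half the cost of waiting, we characterize exactly which honest executions ending in a collaborative close are secure. The result holds for infinitesimal and for real-valued utilities. In particular, such an execution of a new channel is secure if no payment leaves its payer with less than the revocation fee. For infinitesimal utilities this reserve rule is also necessary, and the factor one half is optimal. We further determine the exact security condition of the original game, which is strictly weaker than the five conditions above.
\end{abstract}

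\begin{IEEEkeywords}
game theory, payment channels, Lightning Network, subgame perfect equilibrium, channel reserve
\end{IEEEkeywords}

\section{Introduction}

A blockchain records each payment at every node, which limits the number of payments it can process. Payment channels avoid this cost. In the Lightning Network~\cite{lightning}, two parties lock coins once, pay each other by exchanging signed messages, and return to the blockchain when they want their coins back.

Cryptography does not stop a party from closing with an outdated balance. It only gives the victim the means to retaliate, and retaliation costs a fee. A party can also propose an unfair settlement, keep a signed settlement until later payments make it profitable, or refuse to answer. Whether any of this pays off is a question about incentives.

These moves can be repeated and combined. Each update creates another outdated state, and each closing attempt leaves another signature with the opponent. An analysis that ends the interaction after a few moves does not cover such combinations. It also decides who moves last, and thereby who must bear the cost of a failed negotiation. In this paper we prove the security of a channel \emph{without any bound on the interaction}.

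\subsection{Related Work}

Our starting point is the work of Rain, Avarikioti, Kov\'acs and Maffei~\cite{rain}, which builds on Zappal\`a et al.~\cite{zappala}. They define game-theoretic security for extensive form games and model the end of a channel by a closing game $G_c(A)$. Their main theorem, recalled below as Theorem~\ref{thm:old}, gives five conditions under which honest collaborative closing is secure. We adopt their security definition, their actions and their way of accounting for utilities.

Their result leaves three issues open. First, $G_c(A)$ contains at most one closing offer and one update, and says nothing about the payments that precede closing. Second, three of the five conditions constrain amounts that a deviating player chooses. Third, all non-monetary utilities are infinitesimal. Weakening this ordering is posed as future work in~\cite[Sec.~IV]{rain}.

Several other lines of research are related to ours.

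\paragraph{Automated Security Analysis}
CheckMate~\cite{checkmate,scaling} decides the security of finite game trees with symbolic utilities, and it has verified the 221-node closing game. Bocevska et al.~\cite{divide} make this approach compositional. CheckMate also computes weakest preconditions, so a statement about one fixed tree, such as our Theorem~\ref{thm:closing}, is within its scope. Our main theorem concerns a tree of infinite depth, which is not.

\paragraph{Other Rational Analyses}
Thunderdome~\cite{thunderdome} uses closing games to analyze virtual channels. Aumayr et al.~\cite{crab} protect channels against bribed miners, and Avarikioti et al.~\cite{composable} compose application games with games played by miners. These works vary the protocol or its environment. We keep the environment of~\cite{rain} and enlarge what the two parties can do.

\paragraph{Security of Funds}
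Cryptographic and machine-checked proofs~\cite{kiayias,fabianski} show that an honest Lightning party can recover its coins after arbitrarily many payments. They do not ask whether honesty is optimal. The Lightning specification~\cite{bolt} requires a \emph{channel reserve}, so that a cheater always has something to lose. A party that starts below the reserve may only move towards it. Corollary~\ref{cor:reserve} gives this known rule a game-theoretic justification.

\paragraph{Penal Codes}
We support an honest execution by prescribing a new continuation after each deviation. This technique is due to Abreu~\cite{abreu}. Mailath, Nocke and White~\cite{mailath} show that in extensive forms the continuation may have to depend on the deviation and on the reaction to it. We use both ideas. What we add is a family of continuations that works for every collection of revoked states and outstanding signatures.

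\subsection{Our Contributions}

Let $f$ be the revocation fee, $\epsilon$ the cost of waiting after a unilateral close, and $\rho$ the profit from an update, capped by the amount paid.
\begin{itemize}
\item We define the Lifetime Game $G_\infty$, in which the number of moves is unbounded and the players choose all amounts (Section~\ref{sec:model}).
\item For $2\rho\le\epsilon$, we give necessary and sufficient conditions for the security of any sequence of payments followed by a fair collaborative close (Theorem~\ref{thm:main}). The conditions mention only the honest execution and the states revoked before it. They hold for infinitesimal and for real-valued utilities. For an immediate close from balances $(a,b)$, it suffices that $a\ge f$ and $b\ge f$.
\item The assumption $2\rho\le\epsilon$ is stronger than the assumption $\rho<\epsilon$ of~\cite{rain}. We prove that, for infinitesimal utilities, it is necessary in $G_\infty$ whenever the final balances exceed $f$ (Theorem~\ref{thm:sharp}).
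\item We solve the original game $G_c(A)$ exactly, under a weaker ordering than that of~\cite{rain} and without assuming $2\rho\le\epsilon$ (Section~\ref{sec:closing}). This strictly strengthens Theorem~\ref{thm:old}.
\end{itemize}
To our knowledge, these are the first exact security conditions for a Lightning channel with unbounded interaction. Proofs omitted from the body are in the appendix.

\section{Background and Preliminaries}

\subsection{Payment Channels}

A channel between $A$ and $B$ holds a fixed capacity. Its \emph{state} says how the capacity is divided. An update installs a new state and revokes the previous one. Either party can close \emph{unilaterally} by posting a state, and must then wait for its coins. If that state was revoked, the opponent can claim the entire capacity at a fee $f$. To close \emph{collaboratively}, one party signs a settlement, which we call an \emph{offer}, and the other countersigns it. Nobody waits in this case. An offer remains valid after later updates.

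As in the closing game of~\cite{rain}, updates are atomic, no routed payment is in flight, and a revocation transaction is always confirmed in time.

\subsection{Game-Theoretic Security Properties}

We consider two-player extensive form games with perfect information and pure strategies. A \emph{history} is a sequence of actions. It is \emph{terminal} if it is infinite or cannot be extended, and then it gives each player $i$ a utility $u_i$. A joint strategy is a \emph{Nash equilibrium} if neither player gains by changing strategy alone. It is \emph{subgame perfect} if this holds after every history.

\begin{definition}[Secure History~\cite{rain}]\label{def:secure}
A terminal history $\beta$ is
\begin{itemize}
\item \emph{weak immune} if it results from a joint strategy in which each player's strategy guarantees that player utility at least $0$, whatever the opponent does;
\item \emph{collusion resilient} if it results from a Nash equilibrium;
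\item \emph{practical} if it results from a subgame perfect equilibrium.
\end{itemize}
It is \emph{secure} if it has all three properties. The three joint strategies may differ.
\end{definition}

Collusion resilience is defined in~\cite{rain} for all proper subsets of the players. With two players it takes the form above. Following~\cite{rain}, we label weak immunity (P1) and the other two properties together (P2).

\section{Lifetime Games of Payment Channels}\label{sec:model}

Amounts of money belong to an additive subgroup $\M$ of $\R$. The main examples are $\R$, as in~\cite{rain}, and $\mathbb Z$, for whole satoshis. The capacity $V$ and the fee $f$ are positive elements of $\M$. A \emph{state} is a pair $x=(x_A,x_B)$ of non-negative amounts with $x_A+x_B=V$.

Three more quantities enter the utilities: the benefit $\alpha$ of unlocking one's coins, the cost $\epsilon$ of waiting for them, and the profit $\rho$ that each party draws from the trade behind an update.

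\begin{definition}[Utility Settings]\label{def:settings}
We consider two settings.
\begin{itemize}
\item[(I)] \emph{Infinitesimal utilities.} Utilities lie in a totally ordered abelian group extending $\R$. We have $0<\rho<\epsilon<\alpha$, and $\alpha$ is smaller than every positive real number.
\item[(R)] \emph{Real utilities.} The numbers $\alpha,\epsilon,\rho$ are real, with $\rho\ge0$, $0<\epsilon<\alpha$ and $\epsilon\in\M$.
\end{itemize}
\end{definition}

Setting (I) is that of~\cite{rain}. In setting (R) waiting can be traded against money. For instance, signing a slightly unfair offer can be better than closing unilaterally. Results on $G_\infty$ hold in both settings unless we say otherwise.

\begin{table}[t]
\centering
\caption{Actions of Player $p$ against Opponent $q$ in $G_\infty$. Outcomes List $p$ First.}
\label{tbl:actions}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{|lX|}
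\hline
$H$ & Post the current state. The game ends with outcome $(-\epsilon,0)$.\\
\hline
$D_r$ & Post a state $r\in R$ with $r_p>x_p$. Then $q$ ends the game, either by punishing ($P$), with outcome $(-x_p-\alpha,\ x_p-f)$, or by ignoring ($\Ig$), with outcome $(r_p-x_p-\epsilon,\ x_p-r_p)$.\\
\hline
$C_z$ & Offer to close in any state $z$. This adds $z$ to $O_q$.\\
\hline
$S_z$ & Sign an offer $z\in O_p$. The game ends with outcome $(z_p-x_p,\ x_p-z_p)$.\\
\hline
$U_z$ & Propose an update to any state $z\ne x$.\\
\hline
$\Ac$ & Accept, provided the previous action was some $U_z$. This adds $x$ to $R$, increases $\pi$ by $\min(\rho,|z_A-x_A|)$, and makes $z$ the current state.\\
\hline
$\Ig$ & Do nothing.\\
\hline
\end{tabularx}
\end{table}

\begin{definition}[Lifetime Game $G_\infty$]
Fix an initial state $x^0$ and a finite set $R_0$ of states. Players $A$ and $B$ take turns, starting with $A$, and choose actions from Table~\ref{tbl:actions}. The game keeps track of the accumulated profit $\pi$ and of a \emph{configuration} $(x,R,O_A,O_B)$. Here $x$ is the current state, $R$ is the set of revoked states, and $O_i$ is the set of offers that $i$ holds. Initially $\pi=0$ and the configuration is $(x^0,R_0,\emptyset,\emptyset)$.

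When the game ends, a player's utility is $\pi+\alpha$ plus that player's entry in the outcome. In an infinite history the coins stay locked. Player $i$ then gets the eventual value of $\pi-x_i$ if finitely many updates are accepted, and $-V$ otherwise.
\end{definition}

Utilities are thus measured against the latest agreed balance, as in~\cite{rain}. The profit from a trade is capped by its price, which makes no difference in setting (I). In an update, the player whose balance falls is the \emph{payer} and the other is the \emph{payee}.

We use only one fact about the utility of an infinite history $t$. For every sufficiently long prefix $g$ of $t$,
\begin{equation}\label{eq:lock}
u_i(t)\le\pi(g)<\pi(g)+\alpha-\epsilon .
\end{equation}

\begin{definition}[Honest History]
A finite terminal history $\beta$ is \emph{honest} if it consists of any number of blocks $(\Ig)$ and $(U_z,\Ac)$, followed by $(C_x,S_x)$ for the then current state $x$.

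We write $x^0,\dots,x^n$ for its successive states and $\pi_k$ for the profit after $k$ updates. A \emph{cheating opportunity} of $\beta$ is a triple $(k,p,r)$ with $0\le k\le n$, $p\in\{A,B\}$,
\[
r\in R_0\cup\{x^0,\dots,x^{k-1}\}\quad\text{and}\quad r_p>x^k_p .
\]
\end{definition}

The closing game of~\cite{rain} follows the same rules, with four changes.

\begin{definition}[Closing Game $G_c(A)$~\cite{rain}]\label{def:closing}
Let $x^0=(a,b)$ with $a,b>0$, and fix $c,d_A,p_A\in(0,b]$ and $d_B,p_B\in(0,a]$.
\begin{enumerate}
\item The first move is a unilateral close or an offer of $(a+y,b-y)$, where $y=0$ (action $C_h$) or $y=c$ (action $C_c$). There is no further offer. Signing is written $S$.
\item At most one update is proposed. It changes $A$'s balance by $p_A$ (action $U^+$) or by $-p_B$ (action $U^-$), and it yields profit $\rho$ if accepted.
\item Two consecutive actions $\Ig$ end the game with locked coins, that is, with utilities $\pi-x_i$.
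\item Player $p$ has a single cheating action $D$. Its gain $r_p-x_p$ equals $d_p$, both before and after the update.
\end{enumerate}
\end{definition}

\begin{theorem}[{Rain et al.~\cite[Thm.~V.3]{rain}}]\label{thm:old}
In setting (I), the history $(C_h,S)$ of $G_c(A)$ is secure if $a\ge f$, $b\ge f$, $a-p_B+d_A\ge f$, $b-p_A+d_B\ge f$ and $c\ne p_A$.
\end{theorem}

\section{Lifetime Games for Secure Lightning Channels}\label{sec:security}

Throughout this section, $\beta$ is an honest history of $G_\infty$. Its security depends on two conditions on a cheating opportunity $(k,p,r)$:
\begin{gather}
\min(r_p,f)-x^k_p\le\alpha+\pi_k,\label{eq:W}\\
r_p\ge f\quad\text{or}\quad r_p-x^k_p\le\epsilon+\pi_n-\pi_k.\label{eq:P}
\end{gather}
Condition~\eqref{eq:W} says that the benefit of closing and the past profits cover the victim's loss under the better of the two reactions. Condition~\eqref{eq:P} says that the victim is willing to punish, or else that the theft is not worth the delay and the lost future trades.

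\begin{theorem}[Weak Immunity -- (P1)]\label{thm:wi}
The history $\beta$ is weak immune if and only if every cheating opportunity satisfies~\eqref{eq:W}.
\end{theorem}

\begin{proof}
Along $\beta$, both players move while $x^k$ is current. Given a cheating opportunity $(k,p,r)$, player $p$ can therefore follow $\beta$ and then play $D_r$. The better answer gives the opponent
\[
\pi_k+\alpha+x^k_p-\min(r_p,f).
\]
Hence~\eqref{eq:W} is necessary.

Conversely, let each player follow $\beta$ until the opponent leaves it. If the opponent leaves by $D_r$, the player picks the better answer, whose utility is non-negative by~\eqref{eq:W}. If the opponent leaves by $H$, the player gets at least $\alpha$. The opponent cannot leave by signing or accepting, since $\beta$ takes these actions whenever they are available. After any other deviation the player chooses $H$ and gets at least $\alpha-\epsilon>0$.
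\end{proof}

\begin{theorem}[Incentive Compatibility -- (P2)]\label{thm:ic}
The history $\beta$ is always collusion resilient. If $2\rho\le\epsilon$, it is practical if and only if every cheating opportunity satisfies~\eqref{eq:P}.
\end{theorem}

\begin{remark}[Idea of the Proof]
The threat to close unilaterally, used above, need not be credible. The victim of a deviation may prefer to accept another update, which earns both players a profit. We therefore give each player a \emph{threshold} in each configuration, and we hold a deviator to that threshold. For every unplanned proposal we show that play after acceptance can be arranged so that either the proposer gains nothing or the responder is content to decline. This is where $2\rho\le\epsilon$ is used. Ties are resolved in favor of the intended continuation, as Definition~\ref{def:secure} permits.
\end{remark}

Our main result follows.

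\begin{theorem}[Security of $G_\infty$]\label{thm:main}
In either utility setting, let $2\rho\le\epsilon$. An honest history of $G_\infty$ is secure if and only if each of its cheating opportunities satisfies~\eqref{eq:W} and~\eqref{eq:P}. In particular, it is secure for every $R_0$ if all balances in $x^0,\dots,x^n$ are at least $f$.
\end{theorem}

\begin{proof}
The equivalence combines Theorems~\ref{thm:wi} and~\ref{thm:ic}. A cheating opportunity with $x^k_p\ge f$ has $r_p>f$, so it satisfies both conditions.
\end{proof}

For $n=0$, the theorem says that $a\ge f$ and $b\ge f$ make an immediate collaborative close secure. No counterpart of the other three conditions of Theorem~\ref{thm:old} is needed. A deviator may, in particular, make an unfair offer and then propose the matching update, which is the behavior excluded by $c\ne p_A$.

\subsection{The Channel Reserve}

A new channel is often funded by one party only, so one balance starts below $f$. Theorem~\ref{thm:main} covers this case too.

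\begin{corollary}[Reserve Rule]\label{cor:reserve}
Let $R_0=\emptyset$ and $2\rho\le\epsilon$. An honest history is secure if none of its updates leaves the payer with less than $f$. In setting (I) this condition is also necessary.
\end{corollary}

\begin{proof}
Let $(k,p,r)$ be a cheating opportunity. Then $p$ was the payer in one of the first $k$ updates. After the last such update $p$ had at least $f$, and so $x^k_p\ge f$. Hence~\eqref{eq:W} and~\eqref{eq:P} hold.

Conversely, suppose that update $k$ leaves its payer $p$ with less than $f$. For the opportunity $(k,p,x^{k-1})$, the left side of~\eqref{eq:W} is a positive real number. In setting (I) the right side is infinitesimal.
\end{proof}

\begin{example}
Consider setting (R) with $\M=\mathbb Z$, $V=10^6$, $f=2000$, $R_0=\emptyset$ and $2\rho\le\epsilon$. Player $A$ funds the channel alone and pays $B$ an amount of $500$. Closing collaboratively at this point is secure, although $B$ owns less than $f$.

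Suppose instead that $B$ pays back $300$ before the close. Now $B$ can gain $300$ from a revoked state that is not worth punishing. By Theorem~\ref{thm:main}, this history is secure exactly when $\epsilon\ge300$.
\end{example}

\subsection{The Bound on the Profit of Updates}

The ordering in~\cite{rain} does not compare $2\rho$ with $\epsilon$, and in a game with one update it has no need to. In $G_\infty$ this comparison decides security.

\begin{theorem}[Profitable Updates]\label{thm:sharp}
In setting (I), let $2\rho>\epsilon$. Then no honest history whose final balances both exceed $f$ is practical.
\end{theorem}

The player who should sign makes an unfair counteroffer instead, and then proposes the matching update. In every subgame perfect equilibrium this earns that player at least $2\rho-\epsilon$ more than signing. Hence, in setting (I) with $a,b>f$, an immediate collaborative close is secure \emph{if and only if} $2\rho\le\epsilon$.

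\section{Exact Security of the Closing Game}\label{sec:closing}

Removing moves from a game can create equilibria and destroy them. The game $G_c(A)$ therefore needs its own analysis. We carry it out under an ordering that admits real as well as infinitesimal values of $\alpha$, $\epsilon$ and $\rho$.

\begin{theorem}[Security of $G_c(A)$]\label{thm:closing}
Let the utilities lie in a totally ordered abelian group extending $\R$, with
\[
0<\rho<\epsilon<\alpha<\min(d_A,d_B),\qquad \rho\le\min(p_A,p_B).
\]
Then $(C_h,S)$ is secure in $G_c(A)$ if and only if $f\le\min(a,b)+\alpha$ and at least one of the following holds:
\begin{itemize}
\item[(i)] $|c-p_A|\ge\rho$;
\item[(ii)] $b-p_A+d_B\le f$ and $p_A-c\le d_B-\epsilon$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:closing}
In setting (I), the history $(C_h,S)$ is secure in $G_c(A)$ if and only if $a\ge f$, $b\ge f$, and
\[
c\ne p_A\quad\text{or}\quad b-p_A+d_B\le f .
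\]
\end{corollary}

\begin{proof}
Setting (I) satisfies the ordering of Theorem~\ref{thm:closing}. As $\alpha$ and $\rho$ are infinitesimal, $f\le\min(a,b)+\alpha$ means $a,b\ge f$, and (i) means $c\ne p_A$. If $c=p_A$, the second inequality in (ii) holds automatically.
\end{proof}

\begin{remark}
Corollary~\ref{cor:closing} shows that the third and fourth conditions of Theorem~\ref{thm:old} can be dropped. It also corrects a boundary case of~\cite[Thm.~V.2]{rain}, which states that under these two conditions practicality requires $c\ne p_A$. If $a,b\ge f$ and $b-p_A+d_B=f$, then $(C_h,S)$ is practical for $c=p_A$ as well.
\end{remark}

\section{Conclusions}

When an update yields at most its price and at most half the cost of waiting, the security of a Lightning channel reduces to two conditions on its honest execution. This holds however long a deviator negotiates and whatever amounts the deviator picks. For infinitesimal utilities the factor one half is optimal, and for a new channel the conditions become the reserve rule with reserve $f$.

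We have not determined the best bound on $\rho$ for real utilities. Moreover, practicality asserts that some subgame perfect equilibrium yields the honest history, and we make no claim that all of them do. Varying fees, bribed miners and routed payments lie outside our model and are natural next steps.

\appendix

\subsection{Equilibria from Thresholds}

A \emph{position} is a non-terminal history that does not end with an action $D_r$. It is \emph{quiet} if it does not end with a proposal $U_z$. We write $p$ for the player to move and $q$ for the opponent, and $i,j$ for the two players in either order. If a finite terminal history $t$ extends a position $h$, its \emph{value} to $i$ at $h$ is
\[
v_i(t\mid h)=u_i(t)-\pi(h)-\alpha .
\]

After $D_r$, punishing is optimal exactly when $r_p\ge f$, and ignoring is optimal exactly when $r_p\le f$. An \emph{exit} of $p$ is $H$, a signature, or an action $D_r$ with $r_p<f$ followed by $\Ig$. The two values of an exit sum to at most $0$. If it were $i$'s turn, the best exit would give $i$ the value
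\begin{equation}\label{eq:w}
\begin{split}
w_i=\max\bigl(&\{-\epsilon\}\cup\{z_i-x_i: z\in O_i\}\\
&\cup\{r_i-x_i-\epsilon: r\in R,\ r_i<f\}\bigr).
\end{split}
\end{equation}
States $r$ with $r_i\le x_i$ do not affect this maximum.

Suppose that an update moves $\Delta>0$ from payer $j$ to payee $i$, and mark quantities after the update by a prime. Apart from the constant $-\epsilon$, every term in~\eqref{eq:w} falls by $\Delta$ for $i$ and rises by $\Delta$ for $j$. The newly revoked state contributes at most $-\Delta-\epsilon$ for $i$. Therefore
\begin{align}
&w_i'=-\epsilon\quad\text{or}\quad w_i'\le w_i-\Delta,\label{eq:payee}\\
&w_j=-\epsilon\quad\text{or}\quad w_j'\ge w_j+\Delta.\label{eq:payer}
\end{align}

\emph{Thresholds} are functions $m_A,m_B$ of the configuration with $m_i\ge w_i$. A finite terminal history $t$ extending $h$ is \emph{stable from $h$} if, from $h$ onwards,
\begin{itemize}
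\item at every position $g$ of $t$, the mover $p$ has $v_p(t\mid g)\ge m_p(g)$;
\item at every position that ends with a proposal, $t$ accepts it;
\item any action $D_r$ is answered optimally.
\end{itemize}

\begin{lemma}[Penal Code]\label{lem:code}
Suppose that the thresholds have the following properties.
\begin{itemize}
\item[(T1)] Making an offer does not raise the threshold of the player who makes it.
\item[(T2)] For every quiet position $h$ and player $i$, there is a history $t_i(h)$, stable from $h$, with $v_i(t_i(h)\mid h)\le m_i(h)$.
\item[(T3)] For every position $h$ and action $U_z$, there is a history $t$, stable from $h'=(h,U_z,\Ac)$, with
\[
v_p(t\mid h)\le m_p(h)\quad\text{or}\quad v_q(t\mid h)\le\mu,
\]
where $\mu=v_q(t_p(h,\Ig)\mid h)$.
\end{itemize}
Then every history $\beta$ that is stable from the empty history is practical.
\end{lemma}

\begin{proof}
We assign to each finite history $g$ a \emph{plan} $T(g)$, which is a finite terminal history extending $g$. The joint strategy $\sigma$ always takes the next action of the plan.

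Put $T(\emptyset)=\beta$, and $T(g)=g$ for terminal $g$. A plan is kept as long as it is followed. If $p$ departs from it at a position $g$ by an action $e$ that does not end the game, the new plan is as follows.
\begin{enumerate}
\item If $e=D_r$, then $q$ punishes when $r_p\ge f$ and ignores otherwise.
\item If $e$ is $\Ig$ or an offer, the plan is $t_p(g,e)$.
\item If $e=U_z$, let $t^0$ be $t_p(g,\Ig)$ with this $\Ig$ replaced by $U_z$. It is a legal history with the same configurations and utilities, in which $q$ declines the proposal. Let $t^1$ be the history given by (T3). The plan is $t^1$ if $q$ strictly prefers it to $t^0$, and $t^0$ otherwise.
\item If $e=\Ac$, the current plan is a history $t^0$ adopted in the previous step, as we check next. The new plan is the corresponding $t^1$.
\end{enumerate}
A plan $t^0$ meets all requirements of stability, except that it declines the proposal at the position where it is adopted. Every other plan adopted at a position is stable from there. For $t^1$ in case~3, this is because $q$ values it above $t^0$. By induction, accepting is a departure only in the situation of case~4, and at every position $g$ we have
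\begin{equation}\label{eq:inv}
v_p(T(g)\mid g)\ge m_p(g)\ge-\epsilon .
\end{equation}

\emph{No single departure is profitable.} The action $H$, a signature, and an ignored $D_r$ have value at most $w_p\le m_p$. A punished $D_r$ has value $-x_p-\alpha<-\epsilon$. In case~2 the value is at most $m_p(g)$ by (T1) and (T2). In case~3 it is at most $m_p(g)$ by (T2) if the plan is $t^0$. If the plan is $t^1$, the second inequality of (T3) fails, so the first holds. By~\eqref{eq:inv}, none of these departures is profitable. In case~4 the mover replaces $t^0$ by $t^1$, which the mover does not prefer. Finally, $\sigma$ answers every $D_r$ optimally.

\emph{No sequence of departures is profitable.} Fix a finite history $h$ and a player $i$. Let $t$ be any terminal history through $h$ in which $j$ follows $\sigma$ after $h$. By the previous paragraph, $u_i(T(g))$ does not increase as $g$ runs through the prefixes of $t$ beyond $h$. If $t$ is finite, this gives $u_i(t)\le u_i(T(h))$. If $t$ is infinite, choose a late position $g$ at which $i$ moves. By~\eqref{eq:lock} and~\eqref{eq:inv},
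\[
u_i(t)<\pi(g)+\alpha-\epsilon\le u_i(T(g))\le u_i(T(h)).
\]
So $\sigma$ is subgame perfect, and it yields $\beta$.
\end{proof}

\subsection{Thresholds for Real Utilities}

\begin{lemma}\label{lem:real}
In setting (R) with $2\rho\le\epsilon$, the thresholds $m_i=\max(w_i,-x_i)$ satisfy (T1)--(T3).
\end{lemma}

\begin{proof}
The term $-x_i$ changes in an update just like the non-constant terms of~\eqref{eq:w}. Hence~\eqref{eq:payee} and~\eqref{eq:payer} also hold with $m$ in place of $w$. Since $\epsilon\in\M$, the number $x_i+m_i$ is an amount in $[0,V]$. In particular, $m_i\le x_j$.

\emph{(T1).} The threshold $m_i$ does not depend on $O_j$.

\emph{(T2).} Suppose first that $m_A+m_B\le0$. In $t_i(h)$, player $j$ plays $\Ig$ if it is $j$'s turn. Then $i$ offers the state $z$ with $z_i=x_i+m_i$, and $j$ signs it. The values are $m_i$ for $i$ and $-m_i$ for $j$. The threshold of $j$ is $m_j\le-m_i$ before the offer and $-m_i$ after it, so this history is stable.

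Suppose next that $m_A+m_B>0$. Then $m_p>-m_q\ge-x_p$, and so $m_p=w_p$. Let both $t_A(h)$ and $t_B(h)$ consist of a best exit of $p$. This history is stable. Its value is $m_p$ for $p$ and at most $-m_p<m_q$ for $q$.

In both cases,
\begin{equation}\label{eq:values}
\begin{split}
v_p(t_q(h)\mid h)&=\max(m_p,-m_q),\\
v_q(t_q(h)\mid h)&\le\min(m_q,-m_p).
\end{split}
\end{equation}

\emph{(T3).} Let the update have size $\Delta$ and profit $\varrho=\min(\rho,\Delta)$. Primes refer to $h'$, where $p$ moves again. At $(h,\Ig)$ the mover is $q$, so~\eqref{eq:values} gives $\mu=\max(m_q,-m_p)$.

Let $p$ be the payee. If $m_p'\le m_p-\Delta$, then $t=t_p(h')$ has $v_p(t\mid h)\le\varrho+m_p-\Delta\le m_p$. Otherwise $m_p'=-\epsilon$ by~\eqref{eq:payee}, so $t=(h',H)$ is stable from $h'$. It satisfies
\[
v_p(t\mid h)+v_q(t\mid h)=2\varrho-\epsilon\le0\le m_p+\mu .
\]
Thus one of the two inequalities in (T3) holds.

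Let $p$ be the payer, and take $t=t_q(h')$. By~\eqref{eq:values},
\[
v_q(t\mid h)\le\varrho+\min(m_q',-m_p').
\]
If $m_q'\le m_q-\Delta$ or $m_p'\ge m_p+\Delta$, this is at most $\mu$. Otherwise $m_q'=-\epsilon$ and $m_p=-\epsilon$ by~\eqref{eq:payee} and~\eqref{eq:payer}. Then $v_q(t\mid h)\le\varrho-\epsilon<\epsilon\le\mu$.
\end{proof}

\subsection{Thresholds for Infinitesimal Utilities}

In setting (I) a deviator cannot hand over the amount $\epsilon$, so we need different continuations. Every value is a real number, its \emph{real part}, plus an infinitesimal. In a finite terminal history the real parts of the two values sum to $0$ or to $-f$.

Call player $i$ \emph{tempted} if $w_i>0$, \emph{covered} if $w_i=0$, and \emph{bare} otherwise. By~\eqref{eq:w}, if $i$ is tempted then $w_i$ has positive real part. If $i$ is covered, the best exit is to sign an offer of the current state. If $i$ is bare, then $w_i=-\epsilon$ and the best exit is $H$. A position is \emph{calm} if nobody is tempted. From~\eqref{eq:payee} we obtain:
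\begin{itemize}
\item[$(*)$] A payee who is not tempted before an update is bare after it.
\end{itemize}

\begin{lemma}\label{lem:inf}
In setting (I) with $2\rho\le\epsilon$, let $m_i=\rho-\epsilon$ if the position is calm, $i$ is bare and $x_i<V$. Let $m_i=w_i$ otherwise. These thresholds satisfy (T1)--(T3).
\end{lemma}

\begin{proof}
A bare player's threshold is at most $\rho-\epsilon$. At a calm position both thresholds are at most $0$.

\emph{(T1).} An offer by $i$ leaves $w_i$ unchanged, and it cannot turn a position that is not calm into a calm one.

\emph{(T2).} Suppose that $h$ is not calm, so that $m_i=w_i$ for both players. Let both $t_A(h)$ and $t_B(h)$ consist of a best exit of $p$. This history is stable and has value $m_p$ for $p$. If $p$ is tempted, the value for $q$ has negative real part and is below $m_q$. Otherwise $q$ is tempted and gets $0<m_q$.

Suppose that $h$ is calm. In $t_i(h)$, player $j$ plays $\Ig$ if it is $j$'s turn. If $m_i=w_i$, then $i$ takes a best exit. Its value for $j$ is $0\ge m_j$, so the history is stable.

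If $m_i=\rho-\epsilon$, choose a state $z$ with $z_i>x_i$ and continue with
\[
(C_x,\ \Ig,\ U_z,\ \Ac,\ H),
\]
where $i$ moves first. This line of play also occurs in the closing game of~\cite{rain}. Its values are $\rho-\epsilon$ for $i$ and $\rho$ for $j$. Until the acceptance, all positions are calm and $m_i=\rho-\epsilon$. After it, $i$ is bare by $(*)$ and $j$ is tempted by the offer $x$. The threshold of $i$ is then $-\epsilon$, which $H$ attains. So the history is stable.

\emph{(T3).} By stability, $\mu\ge m_q$. If $h$ is not calm, then $m_p$ and $m_q$ have non-negative real parts, and at least one of these is positive. No finite terminal history can then exceed both $m_p$ and $\mu$, so $t=t_p(h')$ will do.

Let $h$ be calm. By the construction above, $\mu\ge0$, and $\mu=\rho$ if $m_p=\rho-\epsilon$. If $q$ is bare at $h'$, then $t=t_q(h')$ has
\[
v_q(t\mid h)\le2\rho-\epsilon\le0\le\mu .
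\]
Otherwise $q$ is the payer by $(*)$. Then $x_p<V$, so $m_p\in\{0,\rho-\epsilon\}$, and $p$ is bare at $h'$ by $(*)$. Three cases remain.
\begin{itemize}
\item If $m_p=0$, then $t=t_p(h')$ has $v_p(t\mid h)\le2\rho-\epsilon\le m_p$.
\item If $m_p=\rho-\epsilon$ and $q$ is tempted at $h'$, then $m_p(h')=-\epsilon$. So $t=t_p(h')$ has $v_p(t\mid h)\le\rho-\epsilon=m_p$.
\item If $m_p=\rho-\epsilon$ and $q$ is covered at $h'$, then $m_q(h')=0$. So $t=t_q(h')$ has $v_q(t\mid h)\le\rho=\mu$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of the Results on the Lifetime Game}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Take the strategies from the proof of Theorem~\ref{thm:wi}, but let every $D_r$ be punished. A player $p$ who leaves $\beta$ after $k$ updates gets $\pi_k+\alpha-\epsilon$, $\pi_k-x^k_p$ or $\pi_k+\alpha$. None of these exceeds $\pi_n+\alpha$, so $\beta$ is collusion resilient.

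Suppose that $(k,p,r)$ violates~\eqref{eq:P}. Since $r_p<f$, every subgame perfect equilibrium ignores $D_r$. Playing $D_r$ at state $x^k$ then gives $p$ the utility
\[
\pi_k+\alpha+r_p-x^k_p-\epsilon>\pi_n+\alpha .
\]
So $\beta$ is not practical.

Conversely, assume~\eqref{eq:P} for all cheating opportunities, and let $2\rho\le\epsilon$. At a position of $\beta$ after $k$ updates, the mover's value is $\pi_n-\pi_k\ge0$. The only offer in $\beta$ is one of the current state, so~\eqref{eq:P} gives $w_p\le\pi_n-\pi_k$. The thresholds of Lemmas~\ref{lem:real} and~\ref{lem:inf} satisfy $m_p\le\max(w_p,0)$. As $\beta$ accepts all its proposals, it is stable. By Lemma~\ref{lem:code} it is practical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\sigma$ be a subgame perfect equilibrium. From every position it generates a finite history, because otherwise a late mover would prefer $H$ by~\eqref{eq:lock}. By the values \emph{of a position} we mean the values of this history at that position.

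Call a position \emph{sound} if both balances are at least $f$ and no player holds an offer that gives that player more than the current balance. From a sound position, each player can secure a non-negative real part by punishing any $D_r$ and otherwise playing $H$ at the first opportunity. Hence both real parts are $0$, and play ends with $H$ or with the signature of the then current state. If $N$ further updates are accepted, each player's value is therefore $N\rho$ or $N\rho-\epsilon$.

\emph{Claim 1.} Let $g$ be sound with state $x$, and suppose that its mover $i$ has offered a state $y$. If $z_i\ge y_i$ and $z_i>x_i$, then $N\ge1$ at the sound position $(g,U_z)$.

Indeed, $j$ can accept, then punish any $D_r$, and otherwise sign $y$ at the next turn. If $i$ plays $H$ or signs an offer in between, $j$ gets at least $\rho$. Punishing gives $\rho+z_i-f\ge\rho$, and signing $y$ gives $\rho+y_j-z_j\ge\rho$. So $j$'s value is at least $\rho$, which forces $N\ge1$.

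\emph{Claim 2.} At a sound position, a mover $i$ who has offered the current state has value at least $\rho-\epsilon$, and hence does not play $H$.

This follows from Claim~1 with $y=x$ and $z_i=V$. Note that $x_i\le V-f<V$.

Now suppose that $\sigma$ yields an honest history that ends with an offer $x$ by $q$ and its signature by $p$, where $x_p,x_q>f$. Signing has value $0$. Let $z$ be the state with $z_q=f$, and let $p$ play $C_z$ instead.

The resulting position is sound. Hence $q$ neither cheats nor signs $z$, and by Claim~2, $q$ does not play $H$. Nor does $q$ offer $p$ more than $x_p$, since $p$ would then obtain a positive real part. So $q$'s move leads to a sound position $g$ with state $x$.

Let $p$ play $U_z$ at $g$. By Claim~1 with $y=z$, the value of $(g,U_z)$ to $p$ is either $\rho-\epsilon<0$ or at least $\min(\rho,2\rho-\epsilon)=2\rho-\epsilon>0$. We exclude the first possibility.
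\begin{itemize}
\item If $q$ accepts, the new position is sound, because $q$ holds only the offer $z$ and $p$'s balance has grown. Player $p$ has offered its current state. By Claim~2, the value of $(g,U_z)$ to $p$ is at least $\rho+(\rho-\epsilon)$.
\item If $q$ does not accept, the game continues, because $N\ge1$. Then $p$ can sign $x$, so the value is at least $0$.
\end{itemize}
Thus $p$ gains by deviating, a contradiction.
\end{proof}

\subsection{Proof of the Result on the Closing Game}

\begin{proof}[Proof of Theorem~\ref{thm:closing}]
The action $H$ is available at every position of $G_c(A)$. So the arguments for weak immunity and collusion resilience in Theorems~\ref{thm:wi} and~\ref{thm:ic} apply unchanged. They show that $(C_h,S)$ is collusion resilient, and that it is weak immune exactly when $\min(d_A,f-a)\le\alpha$ and $\min(d_B,f-b)\le\alpha$. Since $d_A,d_B>\alpha$, this means $f\le\min(a,b)+\alpha$. We assume this inequality and decide practicality by backward induction. Values are utilities minus $\alpha$, with $A$ listed first.

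We have $a+d_A>f$ and $b+d_B>f$. So cheating is punished unless the cheater has been the payer in an update. Punished cheating and locking the coins are strictly worse for the mover than $H$, and can be discarded. The remaining leaves without an update have values
\[
(y,-y),\qquad(-\epsilon,0),\qquad(0,-\epsilon).
\]
After an update that changes $A$'s balance by $s$, they have values
\[
(\rho+y-s,\ \rho-y+s),\quad(\rho-\epsilon,\rho),\quad(\rho,\rho-\epsilon),
\]
or they are thefts by the payer $p$, who gets $\rho+d_p-\epsilon$ while the victim gets $\rho-d_p<0$.

Put $\tau=c-p_A$ and $L=(\rho+\tau,\rho-\tau)$. This is the value of signing $C_c$ after the update $U^+$. For every other signature after an update, $|y-s|\ge\rho$. Hence $L$ is the only value in the list that can be positive for both players, and it is so exactly when (i) fails. We also record two facts.
\begin{itemize}
\item[(F1)] If $B$ proposes, $A$ gets at least $0$ by ignoring, since $B$ then signs or plays $H$.
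\item[(F2)] If $A$ proposes, $B$ gets $0$ by ignoring, since $A$ then plays $H$. Consequently, $B$ gets at least $0$ by ignoring the initial offer.
\end{itemize}

\emph{Sufficiency.} We first fix equilibria of the subgames after an accepted update so that no outcome is positive for both players. Under (i), any choice works. Under (ii), it is optimal for $A$ to ignore cheating after $U^+$, and we let her do so. Cheating then gives $B$ the value $\rho+d_B-\epsilon\ge\rho-\tau$, so ties can be broken such that $B$ never chooses $L$.

In the rest of the tree, let a proposal be accepted only if this is strictly best. By (F1) and (F2), an accepting player then has a positive value, so the proposer has at most $0$. A declined proposal also gives the proposer at most $0$. For $B$ this holds at every leaf without an update. For $A$ it holds because $B$ picks such a leaf with value $0$ to himself. So proposing is never worth more than $0$.

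After $C_c$, ignoring is therefore optimal for $B$ by (F2), and we let him ignore. Then $A$ plays $H$ or proposes, and she gets at most $0$.

Consider next $(C_h,\Ig,U^-)$. If $B$ accepts, $A$ gets at least $\rho$ by ignoring, so she does not play $H$. Then $B$ ends with $\rho-p_B$, $\rho-\epsilon$ or $\rho-d_A$, none of which is positive. We may thus let $B$ sign instead of accepting, with values $(0,0)$. This makes $U^-$ optimal for $A$ after $(C_h,\Ig)$, and we let her choose it. After $C_h$, no action gives $B$ more than $0$, so we let him sign. At the root, $C_h$ has value $0$ and is optimal. Hence $(C_h,S)$ is practical.

\emph{Necessity.} Suppose that (i) and (ii) both fail, and consider any subgame perfect equilibrium. After $(C_c,\Ig,U^+,\Ac,\Ig)$, signing gives $B$ the value $\rho-\tau>0$, while $H$ gives $\rho-\epsilon<0$. As (ii) fails, cheating is either punished or worth at most $\rho+d_B-\epsilon<\rho-\tau$. So $B$ signs.

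One step earlier, $A$ ignores, because $\rho+\tau>0>\rho-\epsilon$. One step before that, $B$ accepts. Thus $A$ has a positive value after $(C_c,\Ig)$.

After $C_c$, player $B$ gets at least $0$ by (F2), so he ignores or proposes. In either case $A$ gets at least $0$, by the previous paragraph or by (F1). The only listed value with $y=c$ that is non-negative for both players is $L$. So $C_c$ gives $A$ the value $\rho+\tau>0$, and $(C_h,S)$ is not practical.
\end{proof}

\end{document}
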